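\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\N}{\mathsf{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Sum-Rate of Gaussian Cascade Multiterminal Source Coding with Individual Distortion Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two jointly Gaussian sources $X$ and $Y$ are observed at consecutive nodes of a cascade. The encoder of $X$ sends a message to the encoder of $Y$, which sends one message to a decoder. The decoder must reproduce each source within its own mean squared error. We determine the minimum sum-rate in closed form, for every correlation in $(-1,1)$ and every pair of distortions. More generally, we allow any number of first-hop encoders whose sources are conditionally independent given $Y$. We find the minimum weighted sum-rate at all distortions, provided that no first-hop link has smaller weight than the last link. The optimum is reached by forwarding the descriptions without recompressing them.

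For two sources we also determine the rate region wherever the second rate is at least the minimum sum-rate of the Berger--Tung network. What remains is a strip at most $0.161$ bit wide, which we do not determine exactly. At low distortions we bracket the boundary in this strip and locate the ratio of link weights at which recompression begins to pay, with a relative error that vanishes with the distortion of $Y$. Finally, we find the minimum weighted sum-rate on Gauss--Markov trees of any depth, under explicit upper bounds on the distortions.
\end{abstract}

\section{Introduction}

Measurements in a sensor network usually reach their destination through other sensors. A node along the way holds a measurement of its own together with descriptions of other, correlated measurements. It can pass these descriptions on, or it can merge what it knows and compress again. Here we settle which choice minimizes the total communication in a basic Gaussian network whose purpose is to reproduce the measurements.

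The network is the cascade of Cuff, Su, and El Gamal \cite{CSE}:
\[
\begin{array}{ccccccc}
X^n & & Y^n & & & & \\
\downarrow & & \downarrow & & & & \\
\boxed{\text{Encoder}} & \xrightarrow{\ R_1\ } & \boxed{\text{Relay}} & \xrightarrow{\ R_2\ } & \boxed{\text{Decoder}} & \longrightarrow & (\hat X^n,\hat Y^n).
\end{array}
\]
The first encoder sees only $X^n$. The relay sees $Y^n$ and the first message, and the decoder sees only the second message. The sources have unit variance and correlation $\rho$, and they are to be reproduced with mean squared errors $D_X$ and $D_Y$. Rates are in nats.

As an example, suppose that only $X$ is wanted, so that $Y$ is side information at the relay. The relay could estimate $X$ and quantize its estimate. We will see that it is optimal to forward the codeword of the first encoder and to spend any remaining rate on $Y$. The least distortion is
\[
D_X=\max\bigl\{e^{-2R_2},\ e^{-2R_1}(1-\rho^2+\rho^2e^{-2R_2})\bigr\}.
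\]
The second expression is Oohama's formula for source coding with a helper \cite{Oohama}, although in the cascade the encoder of $X$ has no link to the decoder.

When both encoders do talk directly to the decoder, we have the problem of Berger and Tung \cite{Berger,Tung}. Its quadratic Gaussian case was solved by Oohama \cite{Oohama} and by Wagner, Tavildar, and Viswanath \cite{WTV}, who supplied the sum-rate. Wang, Chen, and Wu \cite{WCW} gave an estimation-theoretic proof, and Courtade \cite{Courtade} derived the whole region from a strengthened entropy power inequality. Tree-structured sources are treated in \cite{TVW}, and finite alphabets at low distortions in \cite{CSX}. Links between the encoders were studied by Kaspi and Berger \cite{KB} and, for lossless recovery, by Goldfeld, Permuter, and Kramer \cite{GPK}. In all of these settings the encoder of $X$ keeps its own link to the decoder.

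Less is known about cascades. Yamamoto \cite{Yamamoto} solved the case where the relay observes nothing, and Vasudevan, Tian, and Diggavi \cite{VTD} introduced side information. The exact regions of \cite{PW,CPW} assume that the first encoder also knows the observation of the relay. Lossless computation over Markov trees is solved in \cite{ST}, and bounds for sums of independent Gaussian sources that meet as the distortion vanishes are given in \cite{YGK}. For the network above, \cite{CSE} gives general inner and outer bounds and names the reproduction of $X$, or of both sources, among the cases of interest. To our knowledge the Gaussian sum-rate has remained open in both cases.

The difficulty is that the decoder need not learn the first message. The converses for the Berger--Tung network exploit a Markov chain that holds given both messages, and this chain is lost when the relay merges them. The outer bound of \cite{CSE} does not replace it. At low distortions it reduces to the cut-set bound, as we show in Section~\ref{sub:strip}.

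In this paper we give an outer bound that accounts for merging. It rests on two inequalities. The first, which we derive from Courtade's, says that the errors in $X$ and $Y$ must remain dependent to a degree set by the first link, whatever the relay does. The second says that good reproductions of the first-hop sources necessarily reveal $Y$. Together they give the exact sum-rate at all distortions, with any number of first-hop sources that are conditionally independent given $Y$ (Theorem~\ref{thm:main}). For two sources that assumption is vacuous, and the answer has a closed form (Theorem~\ref{thm:two}). We then examine, at low distortions, when recompression helps and what happens on deeper trees. We do not treat the reproduction of the sum $X+Y$.

\section{Problem Specifics}

Let $Y,G_1,\dots,G_L$ be independent standard Gaussian variables, and let
\[
X_j=\rho_jY+\sigma_jG_j,\qquad \sigma_j^2=1-\rho_j^2>0,\qquad \beta_j=\rho_j^2/\sigma_j^4 .
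\]
Boldface letters denote blocks of $n$ independent copies. Encoder $j$ sends a function $I_j$ of $\bX_j$ to the relay. The relay sends a function $J$ of $(\bY,I_1,\dots,I_L)$ to the decoder. The case $L=1$ is the cascade of \cite{CSE} and, after scaling, covers every nonsingular Gaussian pair.

\subsection{Objective}

For a random $n$-vector write $\|\mathbf A\|^2=\frac1nE|\mathbf A|^2$. Fix $D_1,\dots,D_L,D_Y\in(0,1]$. From $J$ the decoder forms estimates, with the aim that
\[
\|\bX_j-\hat\bX_j\|^2\le D_j\quad(1\le j\le L),\qquad \|\bY-\hat\bY\|^2\le D_Y .
\]
A distortion equal to $1$ imposes no constraint.

\subsection{Rate Region}

A tuple $(R_1,\dots,R_L,R_Y)$ is achievable if for every $\epsilon>0$ some code meets each distortion constraint within $\epsilon$, with $I_j$ taking at most $e^{n(R_j+\epsilon)}$ values and $J$ at most $e^{n(R_Y+\epsilon)}$ values. The set of achievable tuples is $\cR$. When $L=1$ we write $R_2$ for $R_Y$ and $D_X$ for $D_1$, and we drop the index from the source parameters.

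\section{General Inner Bound}

The strategy is the forwarding tactic of \cite{CSE}. Each source is quantized once. The relay uses $Y$ to decode the binned descriptions, as in Wyner--Ziv coding \cite{WZ}, and bins them afresh for the decoder. Below, $\kappa_j$ is the variance of $X_j$ at the relay and $s$ is the variance of $Y$ at the decoder.

Let $\cR_{in}$ be the set of tuples for which there are $\kappa_j\in(0,\sigma_j^2]$ and $s\in(0,D_Y]$ with
\begin{gather}
R_j\ge\frac12\log\frac{\sigma_j^2}{\kappa_j},\qquad
R_Y\ge\frac12\log\frac1s+\sum_j\frac12\log\frac{\sigma_j^2}{\kappa_j},\label{eq:inrates}\\
D_j\ge\kappa_j(1+\beta_j\kappa_js),\qquad
\frac1s\ge1+\sum_j\beta_j(\sigma_j^2-\kappa_j).\label{eq:indist}
\end{gather}

\begin{theorem}[Inner bound]\label{thm:inner}
$\cR\supset\cR_{in}$.
\end{theorem}

\begin{proof}
With independent standard Gaussian noises $\xi_0,\dots,\xi_L$, put $U_j=\sqrt{a_j}X_j+\xi_j$ and $U_0=\sqrt{a_0}Y+\xi_0$, where
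\[
a_j=\frac1{\kappa_j}-\frac1{\sigma_j^2}\ge0,\qquad a_0=\frac1s-1-\sum_j\beta_j(\sigma_j^2-\kappa_j)\ge0 .
\]
Given $(Y,U_j)$, the variable $X_j$ has variance $\kappa_j$ and mean $\kappa_j(\rho_jY/\sigma_j^2+\sqrt{a_j}U_j)$. As an observation of $Y$, the variable $U_j$ adds $a_j\rho_j^2/(1+a_j\sigma_j^2)=\beta_j(\sigma_j^2-\kappa_j)$ to the inverse variance. Hence, for $U=(U_0,\dots,U_L)$,
\[
\Var(Y|U)=s,\qquad \Var(X_j|U)=\kappa_j+\beta_j\kappa_j^2s .
\]

Each source is quantized with a random codebook for its test channel, as in the Berger--Tung scheme. Encoder $j$ sends a bin index of rate just above $I(X_j;U_j|Y)=\frac12\log(\sigma_j^2/\kappa_j)$, from which the relay recovers the codeword. The relay sends new bin indices of rates just above $I(X_j;U_j|U_1,\dots,U_{j-1})$ for $1\le j\le L$, and $I(Y;U_0|U_1,\dots,U_L)$. The decoder recovers the codewords in this order and forms the linear estimates. These rates add up to
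\[
I(Y,X_1,\dots,X_L;U)=I(Y;U)+\sum_jI(X_j;U_j|Y),
\]
which is the bound on $R_Y$ in \eqref{eq:inrates}. The error analysis, by the Markov and packing lemmas, and its extension to Gaussian sources are those of the Berger--Tung scheme \cite{Berger,Oohama,EK}.
\end{proof}

\section{General Outer Bound}

A relay might ask for a finer description of $X_j$ than it intends to pass on. The outer bound therefore has two parameters for each first-hop source. Given $Y$, the uncertainty about $X_j$ is $\kappa_j$ after the first link and $q_j\ge\kappa_j$ after the second.

Let $\cR_{out}$ be the set of tuples for which there are $0<\kappa_j\le q_j\le\sigma_j^2$ and $s\in(0,D_Y]$ with
\begin{gather}
R_j\ge\frac12\log\frac{\sigma_j^2}{\kappa_j},\qquad
R_Y\ge\frac12\log\frac1s+\sum_j\frac12\log\frac{\sigma_j^2}{q_j},\label{eq:outrates}\\
D_j\ge q_j(1+\beta_j\kappa_js),\label{eq:outdist}
\end{gather}
and such that for every $S\subset\{1,\dots,L\}$, with $\tau=(1+\sum_{j\in S}\beta_j\sigma_j^2)^{-1}$,
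\begin{equation}
\sqrt s\le\Bigl(\tau-\tau^2\sum_{j\in S}\beta_j\kappa_j\Bigr)^{1/2}+\tau\sum_{j\in S}\sqrt{\beta_j(D_j-\kappa_j)} .\label{eq:reveal}
\end{equation}

We measure uncertainty by the conditional entropy power
\[
\N(\mathbf A|B)=\frac1{2\pi e}\,e^{\frac2nh(\mathbf A|B)} .
\]
Further conditioning does not increase it, and it is at most $\|\mathbf A-f(B)\|^2$ for every estimator $f$. All messages take finitely many values, so all entropies below are finite.

We use Courtade's strong entropy power inequality \cite[Theorem~2 of the arXiv version]{Courtade} in the following form. Let $\mathbf B=\mathbf A+\mathbf G$, where $\mathbf G$ is a Gaussian $n$-vector independent of $(\mathbf A,Q)$, and let $\mathbf A-(\mathbf B,Q)-T$ be a Markov chain. Then
\begin{equation}
e^{\frac2n(h(\mathbf B|Q)-I(\mathbf A;T|Q))}\ge e^{\frac2n(h(\mathbf A|Q)-I(\mathbf B;T|Q))}+e^{\frac2nh(\mathbf G)} .\label{eq:sepi}
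\end{equation}
The first part of the next lemma is a rearrangement of \eqref{eq:sepi}. The second part applies to a decoder that never sees $Q$.

\begin{lemma}\label{lem:key}
Let $(\bX,\bY)$ be a block of unit-variance Gaussian pairs with correlation $\rho$, and put $\sigma^2=1-\rho^2>0$ and $\beta=\rho^2/\sigma^4$. Let $Q$ and $T$ take finitely many values. Suppose that $(\bX,Q)$ is independent of $\bY-\rho\bX$ and that $\bX-(\bY,Q)-T$ is a Markov chain. With $\kappa=\N(\bX|\bY,Q)$,
\begin{equation}
\N(\bX|Q,T)\ge\kappa\bigl(1+\beta\kappa\,\N(\bY|Q,T)\bigr).\label{eq:keya}
\end{equation}
If $Q$ is a function of $\bX$, then also
\begin{equation}
\N(\bX|T)\ge\N(\bX|\bY,T)\bigl(1+\beta\kappa\,\N(\bY|T)\bigr).\label{eq:keyb}
\end{equation}
\end{lemma}

\begin{proof}
For $\rho=0$ both claims follow from the Markov chain and the fact that conditioning reduces entropy. Otherwise apply \eqref{eq:sepi} with $\mathbf A=\rho\bX$ and $\mathbf B=\bY$. Here $h(\mathbf G)=h(\bY|\bX,Q)=\frac n2\log(2\pi e\sigma^2)$, and
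\begin{align*}
h(\bY|Q)-I(\bX;T|Q)&=h(\mathbf G)+I(\bX;\bY|Q,T),\\
h(\bX|Q)-I(\bY;T|Q)&=h(\bX|\bY,Q)+h(\bY|Q,T)-h(\mathbf G).
\end{align*}
The first identity uses the Markov chain. Dividing \eqref{eq:sepi} by $2\pi e\sigma^2$ gives
\begin{equation}
e^{\frac2nI(\bX;\bY|Q,T)}\ge1+\beta\kappa\,\N(\bY|Q,T).\label{eq:dep}
\end{equation}
The left side equals $\N(\bX|Q,T)/\kappa$, which proves \eqref{eq:keya}.

If $Q$ is a function of $\bX$, the left side of \eqref{eq:dep} also equals $\N(\bY|Q,T)/\N(\bY|\bX,T)$. Therefore
\[
\frac1{\N(\bY|\bX,T)}\ge\frac1{\N(\bY|Q,T)}+\beta\kappa\ge\frac1{\N(\bY|T)}+\beta\kappa .
\]
Multiplying by $\N(\bY|T)$ gives $e^{\frac2nI(\bX;\bY|T)}\ge1+\beta\kappa\,\N(\bY|T)$, which is \eqref{eq:keyb}.
\end{proof}

\begin{theorem}[Outer bound]\label{thm:outer}
$\cR\subset\cR_{out}$.
\end{theorem}

\begin{proof}
First take a code that meets the rate and distortion constraints with $\epsilon=0$, and define
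\[
\kappa_j=\N(\bX_j|\bY,I_j),\qquad q_j=\N(\bX_j|\bY,J),\qquad s=\N(\bY|J).
\]
The pairs $(\bX_j,I_j)$ are conditionally independent given $\bY$. Hence $\bX_j-(\bY,I_j)-J$ is a Markov chain, and $\kappa_j\le q_j\le\sigma_j^2$. Also $s\le D_Y$. The rate bounds \eqref{eq:outrates} follow from $H(I_j)\ge I(\bX_j;I_j|\bY)$ and
\[
H(J)\ge I(\bY;J)+I(\bX_1,\dots,\bX_L;J|\bY)\ge I(\bY;J)+\sum_jI(\bX_j;J|\bY).
\]
Since $\N(\bX_j|J)\le D_j$, inequality \eqref{eq:keyb} with $Q=I_j$ and $T=J$ gives \eqref{eq:outdist}.

For \eqref{eq:reveal}, put $c_j=\tau\rho_j/\sigma_j^2$. The best estimate of $Y$ from $(X_j)_{j\in S}$ is $\sum_{j\in S}c_jX_j$, and its mean squared error is $\tau$. Let $\bar\bX_j=E[\bX_j|\bY,I_j]$ and $m_j=\|\bX_j-\bar\bX_j\|^2\ge\kappa_j$. Given $(\bY,I_1,\dots,I_L)$, the errors $\bX_j-\bar\bX_j$ are independent and have mean zero. They are thus orthogonal to each other and to every function of $(\bY,I_1,\dots,I_L)$, including the outputs of the decoder. It follows that
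\[
\Bigl\|\bY-\sum_{j\in S}c_j\bar\bX_j\Bigr\|^2=\tau-\sum_{j\in S}c_j^2m_j,\qquad
\|\bar\bX_j-\hat\bX_j\|^2\le D_j-m_j .
\]
The vector $\sum_{j\in S}c_j\hat\bX_j$ is a function of $J$, so $\sqrt s\le\|\bY-\sum_{j\in S}c_j\hat\bX_j\|$. The triangle inequality, with $c_j^2=\tau^2\beta_j$ and $m_j\ge\kappa_j$, now gives \eqref{eq:reveal}.

For an achievable tuple, all of these inequalities hold with the rates and distortions increased by $\epsilon$. By \eqref{eq:outrates}, the parameters stay in a compact set of positive numbers as $\epsilon\to0$. Any limit point shows that the tuple lies in $\cR_{out}$.
\end{proof}

\section{Sum-Rate}

For a given $s$, the coarsest description of $X_j$ that meets its constraint in \eqref{eq:indist} has $\kappa_j$ equal to
\[
k_j(s)=\min\Bigl\{\sigma_j^2,\ \frac{2D_j}{1+\sqrt{1+4\beta_jD_js}}\Bigr\}.
\]
The second entry is the positive root of $k(1+\beta_jks)=D_j$. Each $k_j$ is continuous and nonincreasing, so the equation
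\begin{equation}
\frac1s=1+\sum_j\beta_j\bigl(\sigma_j^2-k_j(s)\bigr)\label{eq:star}
\end{equation}
has exactly one solution $s_*\in(0,1]$. At $s=s_*$ the relay adds no description of its own. The two bounds now meet in a minimization over one real variable.

\begin{theorem}[Sum-rate]\label{thm:main}
Let $L\ge1$, let the distortions be arbitrary in $(0,1]$, and let $w_1,\dots,w_L\ge1$. Then
\[
\min_{\cR}\Bigl(R_Y+\sum_jw_jR_j\Bigr)=\min_{0<s\le\min\{D_Y,s_*\}}C(s),
\]
where
\[
C(s)=\frac12\log\frac1s+\sum_j\frac{1+w_j}2\log\frac{\sigma_j^2}{k_j(s)} .
\]
The minimum is attained in $\cR_{in}$. The choice $w_j=1$ gives the minimum sum-rate.
\end{theorem}

\begin{proof}
The minimum on the right exists because $C$ is continuous and tends to infinity as $s\to0$. For $s\le\min\{D_Y,s_*\}$, the choice $\kappa_j=k_j(s)$ satisfies \eqref{eq:indist} and has cost $C(s)$.

For the converse, take a point of $\cR_{out}$ with parameters $\kappa_j,q_j,s$ and cost $\Gamma=R_Y+\sum_jw_jR_j$. Put $\bar s=\min\{s,s_*\}$, which lies in the range of the minimization. We show that $\Gamma\ge C(\bar s)$. Write $k_j=k_j(\bar s)$ and
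\[
t=\log\frac s{\bar s}\ge0,\qquad u_j=\log\frac{k_j}{\kappa_j},\qquad v_j=\log\frac{k_j}{q_j},\qquad S=\{j:k_j<\sigma_j^2\}.
\]
From \eqref{eq:outdist} and $\kappa_j\le q_j\le\sigma_j^2$ we get $\kappa_j\le k_j(s)\le k_j$, so $u_j\ge0$. By \eqref{eq:outrates} and $w_j\ge1$,
\[
2\bigl(\Gamma-C(\bar s)\bigr)\ge\sum_j(w_ju_j+v_j)-t\ge\sum_j(u_j+v_j)-t .
\]
For $j\notin S$ we have $v_j\ge0$. For $j\in S$ we have $D_j=k_j(1+x_j)$ with $x_j=\beta_jk_j\bar s$, and \eqref{eq:outdist} gives
\[
v_j\ge\log\frac{1+x_je^{t-u_j}}{1+x_j}\ge\min\{0,t-u_j\}.
\]
Consequently
\begin{equation}
2\bigl(\Gamma-C(\bar s)\bigr)\ge\sum_{j\in S}\min\{u_j,t\}-t\ge\min\Bigl\{\sum_{j\in S}u_j,\ t\Bigr\}-t .\label{eq:gap}
\end{equation}

It remains to show that $t\le\sum_{j\in S}u_j$. This is clear if $t=0$, so assume that $\bar s=s_*$. Apply \eqref{eq:reveal} to the set $S$, and let all remaining sums run over $j\in S$. Define
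\[
p_0=\tau/s_*,\qquad p_j=\tau\beta_jk_j,\qquad \eta_j=1-\kappa_j/k_j\in[0,u_j].
\]
Equation \eqref{eq:star} says that $p_0+\sum p_j=1$. The right side of \eqref{eq:reveal} is $\sqrt{p_0}\,z_0+\sum\sqrt{p_j}\,z_j$, where
\begin{align*}
z_0^2&=s_*\Bigl(1-\tau\sum\beta_j\kappa_j\Bigr)=s_*\Bigl(p_0+\sum p_j\eta_j\Bigr),\\
z_j^2&=\tau(D_j-\kappa_j)/k_j=s_*(p_j+p_0\eta_j).
\end{align*}
By the Cauchy--Schwarz inequality,
\[
s\le z_0^2+\sum z_j^2=s_*\Bigl(1+\sum(p_0+p_j)\eta_j\Bigr)\le s_*\Bigl(1+\sum u_j\Bigr).
\]
Thus $t\le\sum u_j$, and the right side of \eqref{eq:gap} is zero.
\end{proof}

\section{Special Cases and Extensions}

\subsection{Two Sources}

Let $L=1$. A good reproduction of either source is also a fair reproduction of the other, so we introduce the effective distortions
\[
d_X=\min\{D_X,\ \sigma^2+\rho^2D_Y\},\qquad d_Y=\min\{D_Y,\ \sigma^2+\rho^2D_X\}.
\]
Put
\[
R_{BT}=\frac12\log\frac{\sigma^2+\sqrt{\sigma^4+4\rho^2d_Xd_Y}}{2d_Xd_Y}.
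\]
This is the minimum sum-rate when the two encoders send separately to the decoder \cite{WTV}.

\begin{theorem}[Two sources]\label{thm:two}
Let $|\rho|<1$ and $D_X,D_Y\in(0,1]$.
\begin{enumerate}
\item The minimum sum-rate of the cascade is
\[
\min_{\cR}(R_1+R_2)=2R_{BT}-\frac12\log\frac1{d_Y}.
\]
\item Every achievable pair satisfies
\begin{equation}
D_X\ge\rho^2e^{-2(R_1+R_2)}+\sigma^2\max\Bigl\{e^{-2R_1},\ \frac{e^{-2R_2}}{D_Y}\Bigr\}.\label{eq:two}
\end{equation}
\item A pair with $R_1\ge0$ and $R_2\ge R_{BT}$ is achievable if and only if
\begin{equation}
D_X\ge e^{-2R_1}(\sigma^2+\rho^2e^{-2R_2}).\label{eq:helper}
\end{equation}
If $D_Y\ge\sigma^2+\rho^2D_X$ or $D_X\ge\sigma^2+\rho^2D_Y$, these pairs make up all of $\cR$.
\end{enumerate}
\end{theorem}

\begin{proof}
Substitution shows that $s_*=\sigma^2+\rho^2D_X$ and $k(s_*)=\sigma^2D_X/s_*$. Thus $\min\{D_Y,s_*\}=d_Y$, and $\cR_{in}$ consists of the pairs that dominate some point of the curve
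\[
r_1(s)=\frac12\log\frac{\sigma^2}{k(s)},\qquad r_2(s)=\frac12\log\frac{\sigma^2}{s\,k(s)},\qquad 0<s\le d_Y .
\]
The function $s\,k(s)^2$ is nondecreasing. This is clear where $k$ is constant, and elsewhere $\beta s\,k(s)^2=D_X-k(s)$. Hence both $r_1+r_2$ and $r_2$ are smallest at $s=d_Y$. At that point $z=e^{-2r_2}$ satisfies
\[
z(\sigma^2+\rho^2z)=s\,k(1+\beta ks)=d_Y\min\{D_X,\sigma^2+\rho^2d_Y\}=d_Xd_Y .
\]
So $r_2(d_Y)=R_{BT}$, and part 1 follows from Theorem~\ref{thm:main}.

For part 2, Theorem~\ref{thm:outer} gives $D_X\ge q+\beta\kappa qs$ with $q\ge\kappa\ge\sigma^2e^{-2R_1}$, $qs\ge\sigma^2e^{-2R_2}$, and $s\le D_Y$. These imply \eqref{eq:two}.

In part 3, necessity is contained in \eqref{eq:two}. For sufficiency, $r_2$ is continuous and unbounded, so any $R_2\ge R_{BT}$ equals $r_2(s)$ for some $s\le d_Y$. Either $r_1(s)=0$, or $k(1+\beta ks)=D_X$, which is equality in \eqref{eq:helper} at $R_1=r_1(s)$. In the two cases of the last sentence, $R_{BT}$ equals $\frac12\log(1/D_X)$ or $\frac12\log(1/D_Y)$, respectively. No smaller $R_2$ is possible, by the point-to-point converse.
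\end{proof}

The formula in the introduction is the case $D_Y=1$.

\subsection{When Recompression Helps}\label{sub:strip}

No achievable $R_2$ is below the joint rate-distortion function $R_J$ of the pair $(X,Y)$. Theorem~\ref{thm:two} therefore leaves only the strip $R_J\le R_2<R_{BT}$. Its width is at most $\frac12\log_2\frac54<0.161$ bit \cite{YZX}. Forwarding alone cannot enter the strip, but the two tactics of \cite{CSE} can do so when they are used together.

Assume in this subsection that
\begin{equation}
(1-D_X)(1-D_Y)\ge\rho^2>0 .\label{eq:low}
\end{equation}
Then $D_X,D_Y<\sigma^2$ and $R_J=\frac12\log\frac{\sigma^2}{D_XD_Y}$ \cite{XL}. Let $\delta=D_Y/\sigma^2<1$, and let $x>0$ solve $x(1+x)=\beta D_XD_Y$. The pair $(r_1(d_Y),r_2(d_Y))$, which minimizes the sum-rate, is
\begin{equation}
R_1^*=\frac12\log\frac{\sigma^2(1+x)}{D_X},\qquad R_{BT}=R_J+\frac12\log(1+x).\label{eq:corner}
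\end{equation}

The outer bound of \cite{CSE} requires $R_1\ge I(X;U|Y)$ and $R_2\ge I(X,Y;Z)$ for some $p(u|x)p(z|y,u)$ that meets the distortion constraints. Take a Gaussian $U$ with $\Var(X|U,Y)=D_X$, and let $Z$ describe $(E[X|U,Y],Y)$ through a Gaussian test channel with error covariance $\diag(0,D_Y)$. Condition \eqref{eq:low} permits this. That bound then admits the cut-set pair $(\frac12\log(\sigma^2/D_X),R_J)$, whose sum is too small by $\log(1+x)$.

\begin{theorem}[Recompression]\label{thm:strip}
Assume \eqref{eq:low}.
\begin{enumerate}
\item For $R_1\ge R_1^*$, the least achievable $R_2$ satisfies
\[
\frac12\log\bigl(1+\rho^2\delta e^{-2R_1}\bigr)\le R_2-R_J\le\frac12\log\Bigl(1+\frac{\rho^2\delta e^{-2R_1}}{1-\delta}\Bigr).
\]
In particular, $R_J$ is not reached with any finite $R_1$.
\item The minimum of $wR_1+R_2$ over $\cR$ is attained in $\cR_{in}$ if $w\ge\frac x{1+x}$. It is not attained in $\cR_{in}$ if $0<w<\frac{x(1-2\delta)}{1+x-\delta}$.
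\end{enumerate}
\end{theorem}

\begin{proof}
The lower bound in part 1 follows from \eqref{eq:two} and holds for every $R_1$.

For the upper bound we use the inner bound of \cite{CSE} with Gaussian auxiliaries. For any $p(u,v|x)p(z|y,u,v)$, it achieves the distortions of estimates formed from $(U,Z)$ at the rates
\[
R_1=I(X;U,V|Y),\qquad R_2=I(X;U)+I(Y,V;Z|U).
\]
Replace $X$ by $\rho X/\sigma$ and $Y$ by $Y/\sigma$. Now $X$ has variance $P=\rho^2/\sigma^2$, and $Y-X$ is standard Gaussian and independent of $X$. The distortion targets are $\Delta=PD_X$ and $\delta$. Put
\[
\kappa=\rho^2e^{-2R_1},\quad c=1-\kappa,\quad m=\Delta-\kappa-\kappa^2\delta,\quad A=1-c\delta,\quad g=A/\delta .
\]
At $R_1=R_1^*$ we have $m=0$ and $\kappa\delta=x$. Let $R_1>R_1^*$, so that $m>0$.

Write $X=V+E$ with independent Gaussian terms and $\Var E=\kappa/c<P$. Then $E[X|V,Y]=cV+\kappa Y$, with error variance $\kappa$. We claim that $\Cov(V,Y)\succeq\diag(m/c^2,\delta)$. Under the invertible map $(v,y)\mapsto(cv+\kappa y,y)$, the difference of these matrices becomes
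\[
\begin{pmatrix}P-\Delta&P-\kappa\delta\\P-\kappa\delta&P+1-\delta\end{pmatrix}.
\]
This is positive semidefinite, because $(P-\Delta)(P+1-\delta)\ge P^2$ by \eqref{eq:low} and $0\le\kappa\delta\le P$. Inverting both sides of the claim gives
\[
\begin{pmatrix}c^2/m-c-1/\Var V&c\\c&g\end{pmatrix}\succeq0 .
\]
So the number $p$ defined by $1/p=c^2/m-c-c^2/g=c^2/m-c/A$ lies in $(0,\Var V]$.

Split $V=U+B$ into independent Gaussian terms with $\Var B=p$. With a fresh standard Gaussian $\xi$, let
\[
Z=\sqrt g\,(Y-U)+\frac c{\sqrt g}\,B+\xi .
\]
Given $U$, the pair $(B,Y)$ has inverse covariance $\left(\begin{smallmatrix}1/p+c&-c\\-c&c\end{smallmatrix}\right)$, of determinant $c/p$. Observing $Z$ changes this matrix to $\diag(c^2/m,1/\delta)$. Hence $\Var(Y|U,Z)=\delta$ and $\Var(X|U,Z)=m+\kappa^2\delta+\kappa=\Delta$. The first rate is $\frac12\log(\rho^2/\kappa)=R_1$, and the second is given by
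\begin{equation}
e^{2R_2}=\frac P{p+\kappa/c}\cdot\frac{cp}{m\delta}=\frac{PA}{\delta\,[\Delta(1-\delta)+\kappa^2\delta^2]} .\label{eq:mixed}
\end{equation}
At $m=0$ the bracket equals $\kappa A$, and the last expression equals $e^{2R_{BT}}$. So the curve \eqref{eq:mixed} starts at the point \eqref{eq:corner}. Since $e^{2R_J}=P/(\delta\Delta)$ and $A=1-\delta+\kappa\delta$, dropping $\kappa^2\delta^2$ gives the upper bound in part 1.

For part 2, the lower bound on $R_2$ is convex in $R_1$ and passes through \eqref{eq:corner} with slope $-x/(1+x)$. That point is therefore optimal for $w=x/(1+x)$. It is optimal for $w=1$ as well, and hence for all weights in between. Theorem~\ref{thm:main} covers $w\ge1$.

For $0<w\le1$, the point \eqref{eq:corner} is the best point of $\cR_{in}$, because it minimizes both $R_2$ and $R_1+R_2$ there. The slope of the curve \eqref{eq:mixed} at that point is
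\[
\frac{dR_2}{dR_1}=-\kappa\Bigl(\frac\delta A-\frac{2\kappa\delta^2}{\kappa A}\Bigr)=-\frac{x(1-2\delta)}{1+x-\delta}.
\]
If $w<x(1-2\delta)/(1+x-\delta)$, which is less than $1$, a small step along the curve lowers $wR_1+R_2$.
\end{proof}

As $\delta\to0$, the ratio of the two bounds in part 1 tends to one, and so does the ratio of the two thresholds in part 2. The exact boundary inside the strip remains open.

\subsection{Gauss--Markov Trees}

The same threshold $x/(1+x)$ guarantees that forwarding is optimal in larger networks. Consider a finite tree with root $o$. Let $X_o$ be standard Gaussian and set $\sigma_o=1$. Every other node $j$ has a parent $\pi(j)$ and observes $X_j=\rho_jX_{\pi(j)}+\sigma_jG_j$, with $\sigma_j$, $\beta_j$, and the independent noises $G_j$ as before.

Node $j$ sends its parent a message $M_j$ of rate $R_j$, computed from $\bX_j$ and the messages of its children. The root sends $M_o$ to the decoder, which must reproduce each $X_j$ within $D_j>0$. Link $j$ has weight $w_j>0$, and $W_j$ is the total weight of the path from $j$ to the decoder.

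\begin{theorem}[Trees]\label{thm:tree}
Suppose that each $D_j$ is at most the conditional variance of $X_j$ given all other sources. For $j\ne o$, let $x_j\ge0$ solve $x_j(1+x_j)=\beta_jD_jD_{\pi(j)}$, and suppose that
\begin{equation}
w_j\ge\frac{x_j}{1+x_j}\,W_{\pi(j)} .\label{eq:treecond}
\end{equation}
Then the minimum of $\sum_jw_jR_j$ over achievable rates is
\[
\min_{0<s_j\le D_j}\ \sum_j\frac{W_j}2\log\frac{\sigma_j^2}{k_j},
\]
where $k_o=s_o$ and, for $j\ne o$, $k_j$ is the positive root of $k_j(1+\beta_jk_js_{\pi(j)})=s_j$.
\end{theorem}

\begin{proof}
Let $\mathcal T_j$ consist of $j$ and its descendants.

For achievability, let $U_j=\sqrt{a_j}X_j+\xi_j$ with
\[
a_j=\frac1{k_j}-\frac1{\sigma_j^2}-\sum_{i:\pi(i)=j}\beta_i(\sigma_i^2-k_i).
\]
The conditional variance in the hypothesis is $(1/\sigma_j^2+\sum_{i:\pi(i)=j}\beta_i\sigma_i^2)^{-1}$, and $k_j\le D_j$. Hence $a_j\ge0$. Repeating the calculation in Theorem~\ref{thm:inner} from the leaves upward shows that $X_j$ has variance $k_j$ given $X_{\pi(j)}$ and $U_{\mathcal T_j}$. Here and below, $X_{\pi(o)}$ is a constant. Working back down from the root shows that $X_j$ has variance $s_j$ given all descriptions. Each node $l$ recovers the codewords of its subtree and bins them afresh for its parent, at total rate
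\[
I(X_{\mathcal T_l};U_{\mathcal T_l}|X_{\pi(l)})=\sum_{j\in\mathcal T_l}\frac12\log\frac{\sigma_j^2}{k_j}.
\]
Weighting and summing these rates gives the stated cost.

For the converse, take a code and write $J=M_o$. Let $B_j$ be the messages of the strict descendants of $j$, and let $Q_j=(B_j,M_j)$. Define
\[
s_j=\N(\bX_j|J,B_j)\le D_j,\qquad \kappa_j=\N(\bX_j|\bX_{\pi(j)},Q_j),\qquad t_j=\tfrac1nH(M_j|J,B_j).
\]
At the root, $\kappa_o=s_o$. Since $M_j$ is a function of $(\bX_j,B_j)$, we have $\N(\bX_j|J,Q_j)=s_je^{-2t_j}$.

Let $j\ne o$. The sources in $\mathcal T_j$ are independent of $\bX_{\pi(j)}-\rho_j\bX_j$, and they are conditionally independent of $J$ given $(\bX_{\pi(j)},M_j)$. So \eqref{eq:keya} applies with $Q=Q_j$ and $T=J$. As $Q_j$ is part of $B_{\pi(j)}$, it gives
\begin{equation}
s_je^{-2t_j}\ge\kappa_j(1+\beta_j\kappa_js_{\pi(j)}).\label{eq:treeepi}
\end{equation}

Next, $nR_l\ge H(M_l|\bX_{\pi(l)})=H(Q_l|\bX_{\pi(l)})-H(B_l|M_l,\bX_{\pi(l)})$. The chain rule, applied from $l$ downward, gives
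\[
H(Q_l|\bX_{\pi(l)})=I(\bX_{\mathcal T_l};Q_l|\bX_{\pi(l)})\ge\sum_{j\in\mathcal T_l}\frac n2\log\frac{\sigma_j^2}{\kappa_j}.
\]
Conditional independence and the chain rule, applied from the leaves upward, give
\[
H(B_l|M_l,\bX_{\pi(l)})=H(B_l|M_l,\bX_{\pi(l)},J)\le H(B_l|J)\le\sum_{j\in\mathcal T_l\setminus\{l\}}nt_j .
\]
Therefore
\begin{equation}
\sum_lw_lR_l\ge\sum_j\frac{W_j}2\log\frac{\sigma_j^2}{\kappa_j}-\sum_{j\ne o}W_{\pi(j)}t_j .\label{eq:treecost}
\end{equation}
Bounded rates keep the $t_j$ bounded and keep the $\kappa_j$ and $s_j$ away from zero. As in Theorem~\ref{thm:outer}, we may thus pass to a limit and assume \eqref{eq:treeepi} and \eqref{eq:treecost} for any achievable rates.

Define $k_j$ from these $s_j$ as in the statement. For $j\ne o$, put $u_j=\log(k_j/\kappa_j)$ and $y_j=\beta_jk_js_{\pi(j)}$. Then $y_j(1+y_j)=\beta_js_js_{\pi(j)}$, so $y_j\le x_j$. Inequality \eqref{eq:treeepi} gives $u_j\ge0$ and, by the convexity of $u\mapsto\log(1+y_je^{-u})$,
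\[
2t_j\le u_j+\log\frac{1+y_j}{1+y_je^{-u_j}}\le\Bigl(1+\frac{x_j}{1+x_j}\Bigr)u_j .
\]
Since $W_j=w_j+W_{\pi(j)}$, condition \eqref{eq:treecond} yields $W_ju_j\ge2W_{\pi(j)}t_j$. Hence the right side of \eqref{eq:treecost} is at least $\sum_j\frac{W_j}2\log(\sigma_j^2/k_j)$.
\end{proof}

With equal weights and a common distortion $D$, on a tree whose longest path to the decoder has $H$ links, condition \eqref{eq:treecond} holds as soon as $D^2\,H\max_j\beta_j\le1$.

\end{document}
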